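# Adaptive Linear Relaxations for Finding Diverse Matroid Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sum-min* diversity of a set of points in a metric space is the sum of their nearest-neighbor distances. Bhaskara, Ghadiri, Mirrokni and Svensson gave a constant factor approximation for maximizing it over the independent sets of a matroid. The objective is not monotone, so their algorithm may leave quotas unfilled. We ask what can be guaranteed if the quotas must be filled, exactly or nearly. For a matroid of rank $k$, with at most $s$ slots left empty, we give an $\Omega(\sqrt{(s+1)/k})$ factor approximation. With polynomially many oracle queries, this is optimal up to a constant when $s\ge\log^2k$, and up to $O(\log k)$ for every $s$. For exact quotas on $m$ groups we also obtain the factor $\Omega(1/m)$, improving the previous $\Omega(1/(m^2\log k))$. Both exponents are optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even for points on a line. In particular, the constant factor that has been quoted for exact quotas is not attainable.

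## 1 Introduction

A diverse summary of a data set often has to respect quotas: so many articles from each source, or so many people from each population. The sets that do not exceed the quotas are the independent sets of a partition matroid. The sets that meet them exactly are its bases. For a monotone objective the distinction is harmless, because any solution can be completed to a base.

We study the sum-min objective, also called remote-pseudoforest [7]:
$$\textsf{sum-min}(S)=\sum_{u\in S}d(u,S\setminus u).$$
Bhaskara et al. [3] introduced a linear programming (LP) relaxation for it and obtained a $1/8$ approximation over the independent sets of any matroid. They noted that the objective is not monotone, and showed that this matters little under a cardinality constraint. Among $n>3k$ points, a set of at most $k$ points can be turned into a set of exactly $k$ points at a loss of a factor $4$ [3, Lemma 2].

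That lemma has no analogue for matroids. Take two tiny clusters at distance $1$, each a group with quota $2$. One point from each cluster has value $2$, while every base has value close to $0$. The right benchmark is therefore the best *base*, which leads to our question.

> How well can the most diverse base of a matroid be approximated, and how much is gained by leaving a few slots empty?

**Earlier work.** For a cardinality constraint, Mahabadi and Narayanan [11] gave a constant factor with exactly $k$ points, for all $k\le n$. Mahabadi and Trajanovski [13] studied exact quotas on $m$ groups. They obtained the factor $\Omega(1/(m^2\log k))$ in polynomial time when each group has at least twice its quota of points, and $\Omega(1/(m\log k))$ in exponential time. They also list a constant factor for this problem, attributed to [3] (see [13, Table 1]). The theorem of [3] concerns independent sets only, and we show that it cannot be extended to exact quotas.

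The other two standard objectives behave well under exact quotas. Local search gives a $1/2$ approximation for sum-sum diversity [1, 4]. For min-min diversity, constant factors are known for a constant number of groups [2, 12]. Moreover, the min-min optimum can be estimated within a factor $4$ in polynomial time for any number of groups [14]. Sum-min is often viewed as lying between these two objectives. With exact quotas, it turns out to be the only one of the three whose optimum is hard to estimate within a constant.

**Our contributions.** Let $k$ be the rank of the matroid, and require an independent set of size at least $k-s$.

- We give a $\frac1{52}\sqrt{(s+1)/k}$ approximation for every matroid and every $s$ (Theorem 1). This is $\Omega(1/\sqrt k)$ for bases, and $\Omega(\sqrt\delta)$ when a $\delta$ fraction of the slots may stay empty.
- For exact quotas on $m$ groups, we give an $\Omega(1/m)$ approximation with no assumption on the group sizes (Theorem 2).
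- For partition matroids, we show that the factors $k^{-1/2+\epsilon}$, $m^{-1+\epsilon}$ and $C\sqrt\delta\log^4(1/\delta)$ are hard to achieve (Theorem 3).
- For general matroids, we show unconditionally that polynomially many queries give at best the factor $O((\sqrt s+\log k)/\sqrt k)$ (Theorem 4).

### 1.1 Notation and Preliminaries

Let $(V,d)$ be a metric space on $n$ points. Let $\mathcal M$ be a matroid on $V$ of rank $k\ge2$, given by an independence oracle, with rank function $\mathrm{rk}$. Fix an integer $0\le s\le k-2$. A set is *feasible* if it is independent and has at least $k-s$ elements. We write $\textsf{opt}_s$ for the largest sum-min value of a feasible set. An algorithm has *factor* $\rho$ if it always returns a feasible set, with expected value at least $\rho\cdot\textsf{opt}_s$.

**Pairs and balls.** Following [3], a *pair* $b=(i,r)$ consists of a *center* $i\in V$ and a distance $r\in\{d(i,j):j\ne i\}$. Put
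$$B'(b)=\{u:d(i,u)<r/2\},\qquad C(b)=B'(b)\setminus\{i\},\qquad w(b)=r/2.$$
If a feasible set contains $i$ and avoids $C(b)$, then $i$ contributes at least $w(b)$ to its value.

**Two set functions.** For $D\subseteq V$, let
$$\textsf{loss}(D)=k-\mathrm{rk}(V\setminus D).$$
This is the number of slots that must stay empty when the points of $D$ are forbidden. It is monotone and supermodular, and $\textsf{loss}(\emptyset)=0$.

For a set $A$ of pairs, let $F(A)$ be the largest total weight of a subset of $A$ whose centers are distinct and independent. This is a weighted rank function of the matroid obtained by replacing each point with parallel copies. It is therefore monotone, submodular and efficiently computable.

**Lemma 1.** *Suppose that $D\supseteq\bigcup_{b\in A}C(b)$, that $D$ contains no center of $A$, and that $\textsf{loss}(D)\le s$. Then we can efficiently find a feasible $S$ with $\textsf{sum-min}(S)\ge F(A)$.*

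*Proof.* Take a subset of $A$ that attains $F(A)$, and extend its centers to a maximal independent subset $S$ of $V\setminus D$. Then $|S|=k-\textsf{loss}(D)\ge k-s$, and each of these centers contributes at least the weight of its pair. $\square$

**The optimal pairs.** Call $b=(i,r)$ *usable* if $\{i\}$ is independent and $\textsf{loss}(C(b))\le s$. Let $w_{\max}$ be the largest weight of a usable pair. Lemma 1 gives a feasible set of value at least $w_{\max}$.

Fix an optimal feasible set $O$, and put $b_o=(o,r_o)$ with $r_o=d(o,O\setminus o)$. These pairs have total weight $\textsf{opt}_s/2$. Each $C(b_o)$ avoids $O$, so each $b_o$ is usable. As observed in [3], the balls $B'(b_o)$ are disjoint: a common point would give $d(o,o')<(r_o+r_{o'})/2\le d(o,o')$.

## 2 An Adaptive Linear Programming Formulation

**Theorem 1.** *For every metric, every matroid of rank $k$ and every $0\le s\le k-2$, a randomized polynomial time algorithm finds an independent set $S$ with $|S|\ge k-s$ and*
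$$\mathbb E[\textsf{sum-min}(S)]\ \ge\ \frac1{52}\sqrt{\frac{s+1}{k}}\cdot\textsf{opt}_s.$$

One might try to restrict the LP of [3] to the base polytope. That relaxation has integrality gap $\Omega(k)$, even if it contains only usable pairs (Section A.1). We keep its ball constraints, but measure the effect of a pair on the matroid *relative to the choices already made*. Set
$$\mu=\sqrt{k(s+1)},\qquad p=\frac18\sqrt{\frac{s+1}{k}}.$$
Then $s\le\mu$, $p\le1/8$, $pk=\mu/8$ and $p\mu=(s+1)/8$.

The algorithm maintains a set $A$ of pairs and a set $D$ of forbidden points. The program $\mathrm{LP}(A,D)$ has a variable $x_b\ge0$ for every usable pair whose center is outside $D$:
$$
\begin{aligned}
\text{maximize}\quad&\sum_b x_b\,\big(F(A\cup\{b\})-F(A)\big)\quad\text{subject to}\\
&\sum_b x_b\,\big(\textsf{loss}(D\cup C(b))-\textsf{loss}(D)\big)\le2\mu, &&(1)\\
&\sum_{b:\,u\in B'(b)}x_b\le1\qquad\text{for all }u\in V. &&(2)
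\end{aligned}
$$
Every pair appears in the constraint (2) of its own center, so $\sum_bx_b\le n$. This makes the draw in step 2 below well defined.

---

procedure **adaptive-round**

1. Set $A=\emptyset$ and $D=\emptyset$.
2. Repeat for $n$ rounds:
   - Solve $\mathrm{LP}(A,D)$. Draw at most one pair, taking $b$ with probability $p\,x_b/n$.
   - If $b$ is drawn, add $b$ to $A$ and add the points of $C(b)$ to $D$.
   - If now $\textsf{loss}(D)>s$, declare an *overflow* and leave the loop.
3. If there was an overflow, undo the last draw. Then remove from $A$ every pair whose center lies in $D$, and apply Lemma 1 to obtain $S_1$.
4. Return the better of $S_1$ and the set that Lemma 1 gives for the heaviest usable pair.

---

Solving a residual problem and sampling one element of its solution is the idea of the random greedy method of Buchbinder et al. [5]. Sampling at a square-root rate is familiar from packing integer programs [16]. What makes them work for an arbitrary matroid is Lemma 3. It bounds the marginal loss of *all the optimal pairs together* by $s$ plus the number of optimal points forbidden so far. That number is about $pk$, and we sample at rate $p$, so the total loss is about $ps+p^2k$.

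**Running time.** We solve at most $n$ packing LPs, each with fewer than $n^2$ variables and $n+1$ constraints. Their coefficients are computed by the matroid greedy algorithm.

**Analysis.** The output is feasible by Lemma 1. Let $A_t,D_t$ be the state after $t$ rounds of step 2. If an overflow occurs, this state includes the offending draw and stays unchanged in the remaining rounds. Write $\gamma_t=F(A_t)-F(A_{t-1})\ge0$.

**Lemma 2.** *(a) Given any history of the first $t\ge0$ rounds, a point outside $D_t$ lies in $D_n$ with probability at most $p$. (b) An overflow occurs with probability at most $1/4$.*

*Proof.* By (2), each round forbids a given point with conditional probability at most $p/n$. This proves (a).

By (1), each round increases the loss by at most $2\mu p/n$ in conditional expectation. Hence $\mathbb E[\textsf{loss}(D_n)]\le(s+1)/4$. An overflow means $\textsf{loss}(D_n)\ge s+1$, so (b) follows from Markov's inequality. $\square$

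**Lemma 3.** *If $|O\cap D|\le\mu$, then the value of $\mathrm{LP}(A,D)$ is at least $\sum_{o\in O\setminus D}w(b_o)-F(A)$.*

*Proof.* Let $A^*=\{b_o:o\in O\setminus D\}$, and let $x$ be its indicator vector. The balls of $A^*$ are disjoint, so (2) holds.

Put $C^*=\bigcup_{b\in A^*}C(b)$. This is a disjoint union, so supermodularity gives
$$\sum_{b\in A^*}\big(\textsf{loss}(D\cup C(b))-\textsf{loss}(D)\big)\le\textsf{loss}(D\cup C^*)-\textsf{loss}(D).$$
The independent set $O\setminus D$ avoids $D\cup C^*$. Therefore
$$\textsf{loss}(D\cup C^*)\le k-|O\setminus D|\le s+|O\cap D|\le2\mu,$$
and (1) holds.

By submodularity and monotonicity, the objective value of $x$ is at least $F(A\cup A^*)-F(A)\ge F(A^*)-F(A)$. The centers of $A^*$ are distinct and independent, so $F(A^*)$ is its total weight. $\square$

**Lemma 4.** $\mathbb E[F(A_n)]\ge\dfrac{p}{4(1+p)}\,\textsf{opt}_s$.

*Proof.* Let $G_t$ be the event that no overflow occurred before round $t$ and that $|O\cap D_{t-1}|\le\mu$. By Lemma 2(a), $\mathbb E|O\cap D_{t-1}|\le pk=\mu/8$. Markov's inequality and Lemma 2 now give, for every $o\in O$,
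$$\Pr[G_t\text{ and }o\notin D_{t-1}]\ge1-\tfrac14-\tfrac18-p\ge\tfrac12.$$
If round $t$ is executed, the conditional expectation of $\gamma_t$ is $p/n$ times the LP value. Apply Lemma 3 on $G_t$, and use $\gamma_t\ge0$ elsewhere. Since $F(A_{t-1})\le F(A_n)$, we get
$$\mathbb E[\gamma_t]\ge\frac pn\Big(\frac12\sum_{o\in O}w(b_o)-\mathbb E[F(A_n)]\Big)=\frac pn\Big(\frac{\textsf{opt}_s}4-\mathbb E[F(A_n)]\Big).$$
Summing over $t$ and rearranging proves the lemma. $\square$

*Proof of Theorem 1.* Let $Z$ be the sum of $\gamma_t$ over the rounds that draw a pair whose center is outside $D_n$. The center drawn in round $t$ is outside $D_t$. Lemmas 2(a) and 4, together with $p\le1/8$, therefore give
$$\mathbb E[Z]\ge(1-p)\,\mathbb E[F(A_n)]\ge\frac{7p}{36}\,\textsf{opt}_s.$$

Every pair counted in $Z$ survives step 3, except possibly the one that caused an overflow. That pair has gain at most $w_{\max}$. Add the surviving pairs in the order in which they were drawn. By submodularity, each raises $F$ by at least its original gain. Hence
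$$\textsf{sum-min}(S_1)\ge Z-w_{\max}\cdot\mathbf 1[\text{overflow}].$$
The output $S$ has value at least $\max\{\textsf{sum-min}(S_1),w_{\max}\}$. By Lemma 2(b),
$$\tfrac54\,\mathbb E[\textsf{sum-min}(S)]\ge\mathbb E[\textsf{sum-min}(S_1)]+\tfrac14w_{\max}\ge\mathbb E[Z].$$
The factor is thus at least $\frac{7p}{45}=\frac7{360}\sqrt{(s+1)/k}$, and $\frac7{360}>\frac1{52}$. $\square$

**Direct Extensions.** The same guarantee holds for $\sum_{u\in S}\phi_u(d(u,S\setminus u))$, where each $\phi_u$ is nonnegative, nondecreasing and concave. We set $w(i,r)=\phi_i(r/2)$, which is at least $\phi_i(r)/2$. This covers capped distances, and relevance scores that are added to or multiplied with the distances.

## 3 Exact Quotas on Few Groups

Suppose that $V$ is partitioned into groups $P_1,\dots,P_m$, and that we must choose exactly $k_j$ points of $P_j$, where $1\le k_j\le|P_j|$. When $m$ is much smaller than $\sqrt k$, we can improve on Theorem 1.

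**Theorem 2.** *For exact quotas on $m$ groups, there is a randomized polynomial time algorithm with factor $1/(18m+16)$.*

Group $j$ can spare $|P_j|-k_j$ points. At most $m$ optimal pairs use more than half of the spare points of some group, and the heaviest usable pair accounts for those. The remaining pairs are handled by a single LP and independent rounding. The proof is in Section B.

Together, Theorems 1 and 2 give the factor $\Omega(1/\min\{m,\sqrt k\})$ for exact quotas.

## 4 Hardness

### 4.1 Partition Matroids

**Theorem 3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The following hold for partition matroids, even if $|P_j|\ge4k_j$ for every group.*

*(a) Let $s=0$, and fix $0<\epsilon<1/2$. No randomized polynomial time algorithm has factor $k^{-1/2+\epsilon}$ or $m^{-1+\epsilon}$, even for points on a line. The same holds for estimating $\textsf{opt}_0$.*

*(b) There is a constant $C$ such that, for every sufficiently small fixed $\delta>0$ and $s=\lfloor\delta k\rfloor$, no such algorithm has factor $C\sqrt\delta\log^4(1/\delta)$.*

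In the reduction, isolating a point forces the rest of its group's quota into other clusters, which then cannot hold isolated points. This adapts the encoding of independent set as a packing program by Chekuri and Khanna [8]. The proof is in Section C.

### 4.2 General Matroids

**Theorem 4.** *Let $k$ be sufficiently large, and let $0\le s\le k-2$. Consider a randomized algorithm that always returns a feasible set, and makes at most $Q\ge1$ independence queries on instances of rank $k$ with at most $k^2$ points. On some such instance, its expected value is*
$$O\!\left(\frac{\sqrt s+\log(kQ)}{\sqrt k}\right)\cdot\textsf{opt}_0.$$

Since $\textsf{opt}_0\le\textsf{opt}_s$, **the best polynomial time factor is $\Theta(\sqrt{s/k})$ whenever $\log^2k\le s\le k-2$.** This remains true if the algorithm may leave $s$ slots empty but is compared only with the best base. For bases, the factor $k^{-1/2+\epsilon}$ requires $2^{\Omega(k^\epsilon)}$ queries.

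The hard matroid has about $\sqrt k$ clusters. Forbidding $j\gg\log(kQ)$ typical clusters lowers the rank by about $j^2/2$, but a hidden constant fraction of the clusters can be forbidden at no cost. We hide them using a variant of the quadratic function of Feige, Mirrokni and Vondrák [9]. Its values must be small integers, because they determine the rank. The proof is in Section D.

**Conclusions.** For sum-min diversity, filling the quotas is polynomially harder to approximate than staying below them, and the two problems are connected by a square-root law. For $s=o(\log^2k)$, our oracle bounds leave a gap of at most $O(\log k)$, which we have not closed.

---

# Supplementary Material

## A Cluster Metrics

In our lower bounds, the points are partitioned into *clusters*. Distinct points are at distance $\eta=1/k$ if they share a cluster, and at distance $1$ otherwise. Let $\ell(S)$ be the number of clusters that contain exactly one point of $S$. For $2\le|S|\le k$,
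$$\ell(S)\le\textsf{sum-min}(S)\le\ell(S)+1.\tag{3}$$

### A.1 A Bad Instance for the Non-adaptive LP

Consider maximizing $\sum_{i,r}r\,x_{ir}$ over $x\ge0$, subject to (2) and to the vector $y_i=\sum_rx_{ir}$ lying in the base polytope.

Take the graphic matroid of a cycle of length $N\ge3$ with every edge doubled. Add $N$ coloops (elements that belong to every base), so that $k=2N-1$. Each cluster consists of two parallel edges and one coloop. Every base has $\ell(S)=1$, so $\textsf{opt}_0\le2$.

Set $x_{a,1}=x_{a,\eta}=1/2$ for each coloop $a$, and $x_{e,\eta}=(N-1)/(2N)$ for each edge $e$. These pairs are usable, (2) holds, and $y$ is the average of all bases. The LP value is at least $N/2$, so the gap is $\Omega(k)$.

## B Proof of Theorem 2

Here $s=0$. Let $z_j=|P_j|-k_j$. Then $\textsf{loss}(D)=0$ exactly when $|D\cap P_j|\le z_j$ for all $j$. For a usable pair $b$, put $a_j(b)=|C(b)\cap P_j|/z_j$. If $z_j=0$ the numerator is zero, and we set $a_j(b)=0$. Call $b$ *small* if $a_j(b)\le1/2$ for all $j$.

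Over the small usable pairs, maximize $\sum_bw(b)x_b$ subject to $x\ge0$, the constraints (2), and
$$\sum_ba_j(b)x_b\le1,\qquad\sum_{b\text{ centered in }P_j}x_b\le k_j\qquad\text{for all }j.$$
Let $L$ be the optimum. By disjointness, $\sum_{o\in O}a_j(b_o)\le1$ for each $j$. So at most $m$ optimal pairs are not small, and the rest form a feasible LP solution. This gives
$$\textsf{opt}_0/2\le m\,w_{\max}+L.\tag{4}$$

Sample each pair independently with probability $qx_b$, where $q=1/(4m+4)$. Let $D$ be the union of the sets $C(b)$ over the sample. If $\textsf{loss}(D)>0$, let $S_1$ be any base. Otherwise, obtain $S_1$ by applying Lemma 1 to the sampled pairs with centers outside $D$.

Call a sampled pair $b$, with center $i\in P_j$, *good* if the **other** sampled pairs satisfy three conditions:

1. For every group $j'$, their total $a_{j'}$-value is at most $1/2$.
2. None of their balls contains $i$.
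3. Fewer than $k_j$ of them are centered in $P_j$.

Given that $b$ is sampled, Markov's inequality bounds the three failure probabilities by $2qm$, $q$ and $q$. Thus $b$ is sampled and good with probability at least $qx_b/2$.

If a good pair exists, then $\textsf{loss}(D)=0$, by condition 1 and smallness. The centers of the good pairs are distinct and outside $D$ by condition 2, and independent by condition 3. Hence
$$\mathbb E[\textsf{sum-min}(S_1)]\ge\frac{qL}2=\frac L{8m+8}.$$
Let $S$ be the better of $S_1$ and a base of value at least $w_{\max}$. By (4), $\textsf{opt}_0/2\le(9m+8)\,\mathbb E[\textsf{sum-min}(S)]$. $\square$

## C Proof of Theorem 3

We use two results on maximum independent set in $N$-vertex graphs. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, randomized polynomial time algorithms cannot achieve:

- the factor $N^{-1+\epsilon}$, for any fixed $\epsilon>0$, even for estimating the optimum [17];
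- the factor $C_0\log^4\Delta/\Delta$ on graphs of maximum degree $\Delta$, for an absolute constant $C_0$ and every sufficiently large fixed $\Delta$ [6].

**Description of the instance.** Let $G$ be a graph on $\{1,\dots,N\}$, with $N\ge2$ and independence number $\alpha$. For each vertex $v$, create one cluster and one group $P_v$, with quota $k_v=\deg(v)+1$. The group has $4k_v$ *home* points in cluster $v$, and one *guest* point in the cluster of each neighbor of $v$. Thus $m=N$ and $k\le N^2$.

**Lemma 5.** *Every base meets every cluster, and the clusters it meets exactly once form an independent set of $G$. Some base has $\ell(S)=\alpha$.*

*Proof.* Group $P_v$ has only $k_v-1$ guests, so every base contains a home point of $v$. Suppose this is the only chosen point in cluster $v$. Then all guests of $P_v$ are chosen. Each neighboring cluster therefore contains both a chosen guest and a chosen home point.

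Conversely, let $I$ be a maximum independent set. For $v\in I$, choose one home point and all guests of $P_v$. For $v\notin I$, choose $k_v$ home points. Each cluster of $I$ is met exactly once. $\square$

Suppose that an algorithm has factor $\rho\le1$. Complete its output to a base, which adds at most $s$ points and lowers $\ell$ by at most $s$. We use only the bound $|\textsf{sum-min}(S)-\ell(S)|\le1$ from (3). With Lemma 5, it yields an independent set of $G$ of expected size at least
$$\rho(\alpha-1)-1-s\ge\rho\alpha-2-s.$$
If we can also find an independent set of size at least $\max\{1,s\}$, then the larger of the two has expected size at least $\rho\alpha/4$. Polynomially many repetitions give size at least $\rho\alpha/8$ with high probability.

*Part (a).* A single vertex serves as the second set. Both $k^{-1/2+\epsilon}$ and $m^{-1+\epsilon}$ are at least $N^{-1+\epsilon}$, so either factor contradicts [17]. The claim about estimation follows from $|\textsf{opt}_0-\alpha|\le1$.

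For the line, place the points of cluster $v$ at distinct positions in $[v,v+\eta]$. A base meets every cluster, so a point that is alone in its cluster contributes between $1-\eta$ and $1+\eta$. Every other point contributes at most $\eta$. The bound $|\textsf{sum-min}(S)-\ell(S)|\le1$ therefore still holds for bases.

*Part (b).* Let $G$ have maximum degree $\Delta=\lfloor\delta^{-1/2}\rfloor-1$. Then $k\le N(\Delta+1)$, so $s\le\delta N(\Delta+1)\le N/(\Delta+1)$. Any maximal independent set has at least this size, and serves as the second set. By [6], $\rho=O(\log^4\Delta/\Delta)=O(\sqrt\delta\log^4(1/\delta))$. $\square$

## D Proof of Theorem 4

We use two standard facts. Let $f:2^{[N]}\to\mathbb Z$ be monotone and submodular, with $f(\emptyset)=0$. Let $E_1,\dots,E_N$ be disjoint sets with $|E_v|\ge f(\{v\})$, and write $E_X=\bigcup_{v\in X}E_v$.

- The sets $I$ with $|I\cap E_X|\le f(X)$ for all $X$ are the independent sets of a matroid, in which $E_X$ has rank $f(X)$ [10].
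- Independence of $I$ can be tested by minimizing the submodular function $f(X)-|I\cap E_X|$. A deterministic algorithm does so with at most $N^c$ evaluations of $f$, for an absolute constant $c$ [15].

**The hidden set.** Put $N=\lfloor\sqrt k\rfloor$ and $h=\lceil\log_3(2kQN^c)\rceil$. For an integer $j$, define
$$g(j)=\begin{cases}0&\text{if }j\le h,\\ (j-h)(j-h+1)/2&\text{if }j>h.\end{cases}$$
For $T,R\subseteq[N]$, write $a=|R\cap T|$ and $b=|R\setminus T|$, and set
$$\nu_T(R)=g(a+b)-g(a-b).$$

**Lemma 6.** *The function $\nu_T$ is integer valued, monotone and supermodular, with $\nu_T(\emptyset)=\nu_T(T)=0$. If $a-b\le h$, then $\nu_T(R)=g(|R|)=\nu_\emptyset(R)$.*

*Proof.* We have $g(j+1)-2g(j)+g(j-1)=\mathbf 1[j\ge h]$. The forward second differences of $g(a+b)-g(a-b)$ are therefore
$$
\begin{aligned}
\text{twice in }a:&\quad\mathbf 1[a+b+1\ge h]-\mathbf 1[a-b+1\ge h],\\
\text{twice in }b:&\quad\mathbf 1[a+b+1\ge h]-\mathbf 1[a-b-1\ge h],\\
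\text{once in each}:&\quad\mathbf 1[a+b+1\ge h]+\mathbf 1[a-b\ge h].
\end{aligned}
$$
All three are nonnegative for $b\ge0$, which proves supermodularity. Since $g$ is nondecreasing, $\nu_T\ge0$. A nonnegative supermodular function that vanishes on $\emptyset$ is monotone. The other claims follow from the definition. $\square$

**Description of the instance.** Let $|T|\le N/2$. Then $\nu_T([N])=g(N)$, which we call $K$. We have $K+N\le\binom N2+N\le k$. By Lemma 6,
$$f_T(X)=K-\nu_T([N]\setminus X)$$
is monotone and submodular, with $f_T(\emptyset)=0$ and $f_T([N])=K$.

Form its matroid with $|E_v|=k$ for every $v$, and add $k-K$ coloops. Call the result $\mathcal M_T$. It has rank $k$ and at most $k^2$ elements. Cluster $v\in[N]$ consists of $E_v$ and one coloop. Any remaining coloops form one extra cluster. Neither the ground set nor the metric depends on $T$.

**Lemma 7.** *(a) In $\mathcal M_T$, we have $\textsf{opt}_0\ge|T|$. (b) Every feasible set of $\mathcal M_\emptyset$ has value at most $h+\sqrt{2s}+2$.*

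*Proof.* (a) Since $f_T([N]\setminus T)=K$, some base avoids $E_T$. It meets each cluster of $T$ in its coloop alone. Now apply (3).

(b) Let $S$ be feasible, and let $U\subseteq[N]$ index the clusters that it meets exactly once. Count separately the points of $S$ in these clusters, its other coloops, and its remaining points:
$$|S|\le|U|+(k-K-|U|)+f_\emptyset([N]\setminus U)=k-g(|U|).$$
Hence $g(|U|)\le s$, which gives $|U|\le h+\sqrt{2s}$. The extra cluster and (3) add at most $2$. $\square$

*Proof of Theorem 4.* Put each $v$ into $T$ independently with probability $1/4$. For a fixed set $R$,
$$\mathbb E[3^{a-b}]=\left(\tfrac14\cdot3+\tfrac34\cdot\tfrac13\right)^{|R|}=1,$$
so $\Pr[a-b>h]\le3^{-h}$. Now condition on $N/8\le|T|\le N/2$, which has probability at least $1/2$ for large $k$. By Lemma 6, the conditional probability that $\nu_T(R)\ne\nu_\emptyset(R)$ is at most $2\cdot3^{-h}$.

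Fix the random bits of the algorithm and run it on $\mathcal M_\emptyset$, answering its queries by submodular minimization. This evaluates $\nu_\emptyset$ on at most $QN^c$ sets, which do not depend on $T$. With probability at least $1-2QN^c3^{-h}\ge1-1/k$, the function $\nu_T$ agrees with $\nu_\emptyset$ on all of them.

In that case the run on $\mathcal M_T$ is identical, and Lemma 7(b) bounds the value of its output. Otherwise the value is at most $k$. The expected value over $T$ is thus at most $h+\sqrt{2s}+3$. Averaging over the random bits, there is a fixed $T$ on which the algorithm's expected value obeys the same bound.

For this $T$, Lemma 7(a) gives $\textsf{opt}_0\ge N/8=\Omega(\sqrt k)$. Since $h=O(\log(kQ))$, the theorem follows. $\square$
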